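# Learning Bounded Unions of Regular Pattern Languages with Queries

Claude

*Autonomous unpublished manuscript*

**Abstract**

A union of $m$ regular pattern languages is defined by an elementary formal system of $m$ facts, and it is a string counterpart of a DNF formula with $m$ terms. We ask whether $m$ patterns are as easy to learn with queries as $m$ terms, and show that the answer depends on how $m$ compares with the size of the alphabet $\Sigma$. If $m\le\#\Sigma/2$, then the class is learnable with equivalence and membership queries in time polynomial in all parameters. If $m\ge\#\Sigma+11$, then it is not polynomial-time learnable with these queries, even when a hypothesis may contain any number of regular patterns. This lower bound is unconditional, applies to 13 binary patterns, and settles a problem of Sakamoto, Hirata and Arimura. Furthermore, under a cryptographic assumption, unions of $m$ patterns of length $s$ cannot be predicted with membership queries in time $O(s^{m-\#\Sigma-c})$, where $c$ is a constant. Hence the known bound $s^{O(m)}$ has an optimal exponent up to a constant factor.

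## 1 Introduction

Pattern languages were introduced by Angluin [2]. Shinohara [21] studied the *regular* patterns, in which no variable is repeated. We write $\cup_m\mathcal{RP}$ for the class of unions of at most $m$ regular pattern languages, and $\cup\mathcal{RP}$ for the class of all finite unions. Miyano *et al.* [15] showed that $\cup_m\mathcal{RP}$ is not properly PAC-learnable in polynomial time unless $\mathbf{NP}=\mathbf{RP}$. In contrast, Matsumoto and Shinohara [14] learned a single regular pattern from one positive example and membership queries.

Sakamoto, Hirata and Arimura [19] considered these classes within the hierarchy of hereditary elementary formal systems. They translated $m$ terms into $m+1$ patterns, and concluded that $\cup\mathcal{RP}$ is as hard as DNF to predict with membership queries. For fixed $m$, the class $\cup_m\mathcal{RP}$ is polynomial-time predictable with membership queries by way of finite automata [12]. Its exact learnability was left open in [19].

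Two recent results lie on either side of this problem. Shuffle ideals are learnable with polynomially many equivalence and membership queries [16], while general regular expressions are conditionally hard to learn with membership queries [9]. Neither result decides the case of a fixed number of regular patterns.

The present paper asks whether the analogy between terms and patterns also holds in the other direction: *are $m$ patterns as easy to learn as $m$ terms?* Two facts are known for $m$-term DNF. It is properly learnable with equivalence and membership queries for every fixed $m$ [4]. It is also learnable in time $2^{O(m)}$ times a fixed polynomial [11], and this factor has been lowered to $2^{\tilde O(\sqrt m)}$ [1]. We show that both facts carry over to patterns when the alphabet is large compared with $m$, and that both fail when it is small.

First, we give a learning algorithm for $\#\Sigma\ge2m$. This part builds on familiar ideas: the compactness of bounded unions over large alphabets [8,20], and the discovery of one pattern per counterexample, as for tree patterns [7].

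Next, we show that $\#\Sigma+11$ patterns of length $s$ force a learner to use $2^{\Omega(\sqrt s)}$ queries or a hypothesis of $2^{\Omega(\sqrt s)}$ patterns. Thus the automata of [12] cannot be replaced by unions of regular patterns.

Finally, we give a representation-independent bound under a cryptographic assumption. Apart from $\#\Sigma+O(1)$ of them, every pattern contributes a factor $s$ to the lower bound on prediction time. Fig. 1 collects the results.

**Fig. 1.** Learning time with equivalence (EQ) and membership (MQ) queries. The entry marked † uses Assumption 4. An arrow points to the entry from which the result follows.

| Class | EQ+MQ, hypotheses are unions of terms or patterns | Prediction with MQ |
|---|---|---|
| $m$-term DNF | poly for fixed $m$ [4] | $2^{\tilde O(\sqrt m)}\cdot$ poly [1] |
| $\cup_m\mathcal{RP}$, $m\le\#\Sigma/2$ | poly, also in $m$ (Th8) | ← |
| $\cup_m\mathcal{RP}$, $m\ge\#\Sigma+11$ | $2^{\Omega(\sqrt s)}$ (Th11) | $s^{O(m)}$ [12]; not $O(s^{m-\#\Sigma-c})$† (Th18) |

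## 2 Preliminaries

### 2.1 Regular patterns and their languages

The cardinality of a set $A$ is $\#A$, and $[r]=\{1,\dots,r\}$. Throughout, $\Sigma$ is a finite alphabet containing $0$ and $1$. Logarithms are binary.

**Definition 1** A *regular pattern* (*pattern*, for short) is a nonempty string $\pi$ over $\Sigma\cup\{\ast\}$, where each occurrence of $\ast$ is a distinct variable. It *matches* $w$ if $w$ is obtained by replacing each variable with a nonempty string, called its *image*. The set of strings matched by $\pi$ is $L(\pi)$. For a finite set $H$ of patterns, $L(H)=\bigcup_{\pi\in H}L(\pi)$.

Matching is decidable in polynomial time. We represent the members of $\cup_m\mathcal{RP}$ by sets of at most $m$ patterns.

### 2.2 Learning models

**Definition 2 (Angluin [5], Angluin & Kharitonov [6])** Let $H_*$ be the target.

1. The query MQ$(w)$ tells whether $w\in L(H_*)$. The query EQ$(H)$ returns "yes" if $L(H)=L(H_*)$, and otherwise a *counterexample* on which the two languages differ.
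2. A *polynomial-time exact learner* uses these queries to output a hypothesis equivalent to $H_*$. At every stage, its time is polynomial in the size of $H_*$ and the length of the longest counterexample so far. Its hypotheses are finite sets of patterns.
3. A *pwm-algorithm* receives labeled examples from an unknown distribution and makes MQs. It then receives a test string from the same distribution and predicts its label without further queries. It *predicts* a class if it errs with probability at most $1/4$ for every target and distribution.

We measure the time of a pwm-algorithm by a common bound $s$ on the lengths of the target patterns and of the examples.

**Theorem 3 (Hirata & Sakamoto [12])** For fixed $\Sigma$, the class $\cup_m\mathcal{RP}$ is predictable with membership queries in time $s^{O(m)}$.

The exponent arises because each pattern has a DFA with $O(s)$ states, and Angluin's algorithm [3] is applied to the product of $m$ such automata.

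### 2.3 The cryptographic assumption

A *formula* is a tree of AND and OR gates whose leaves are literals or constants. Its *size* is the number of leaves. The following assumption is used only in Theorem 18 and Corollary 19.

**Assumption 4** There are constants $\gamma\ge1$ and $0<\delta\le1$ with the following property. For all large $\kappa$, there is a distribution on formulas with $\kappa$ variables, fan-in two and depth at most $\gamma\log\kappa$, which no oracle circuit of size $2^{\kappa^\delta}$ distinguishes from a uniformly random Boolean function with advantage $1/10$.

In other words, $\mathrm{NC}^1$ contains subexponentially secure pseudorandom functions. The constructions of Naor and Reingold [17] give such functions if factoring Blum integers, or the decisional Diffie–Hellman problem, is subexponentially hard for circuits.

## 3 Learning Bounded Unions

We begin with a property of three letters that underlies the compactness theorems of [8,20]. A proof is included for completeness.

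**Lemma 5** Let $u,v\in\Sigma^*$. If a pattern $\pi$ matches $uav$ for three distinct letters $a$, then it matches $uyv$ for every $y\in\Sigma^+$.

**PROOF.** Fix a matching of each of the three strings. If the middle letter of one of them lies in the image of a variable, we are done. Otherwise the three letters are matched by constants at positions $i<j<k$ of $\pi$.

Suppose that $\pi[t]$ is a variable for some $i<t<k$. The matching that uses position $k$ shows that the part of $\pi$ before $t$ matches a prefix of $u$. The matching that uses position $i$ shows that the part after $t$ matches a suffix of $v$. The variable $\pi[t]$ takes the rest of $uyv$.

Suppose instead that $\pi[i..k]$ has no variable. Both $\pi[i..j-1]$ and $\pi[i..k-1]$ are suffixes of $u$, so $\pi[i]=\pi[i+k-j]$. Both $\pi[j+1..k]$ and $\pi[i+1..k]$ are prefixes of $v$, so $\pi[k]=\pi[i+k-j]$. This contradicts $\pi[i]\ne\pi[k]$. □

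In the rest of this section, let $\#\Sigma\ge2m$, $\#H_*\le m$ and $H\subsetneq H_*$. Put $g=m-\#H$. A string is *new* if it belongs to $L(H_*)-L(H)$, which one MQ decides. A *contraction* of a string replaces two adjacent letters with one arbitrary letter. A new string is *reduced* if none of its contractions is new.

**Lemma 6** If $w$ is reduced, then every pattern in $H_*$ that matches $w$ has length $|w|$.

**PROOF.** Otherwise $w=uyv$, where $|y|=2$ and $y$ lies in the image of one variable of some $\pi\in H_*$. Then $\pi$ matches $uav$ for every letter $a$. Since $w\notin L(H)$, Lemma 5 shows that at most $2\#H<\#\Sigma$ of these strings belong to $L(H)$. Hence some contraction is new. □

**Lemma 7** Let $w\notin L(H)$, and let $I$ be a set of positions of $w$. In polynomial time we can compute strings $w_0=w,w_1,\dots,w_g$ of length $|w|$ that lie outside $L(H)$, agree with $w$ outside $I$, and differ pairwise at every position of $I$.

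**PROOF.** To obtain $w_j$, start from $w$ and rewrite the positions of $I$ one at a time, staying outside $L(H)$. At each position, Lemma 5 excludes at most $2\#H$ letters, and $w_0,\dots,w_{j-1}$ exclude at most $g$ more. Since $2\#H+g=m+\#H<2m$, a letter remains. □

We call these strings the *probes* for $(w,I)$. Let $w[I]$ be the pattern obtained from $w$ by writing $\ast$ at the positions of $I$.

**Fig. 2.** A learning algorithm for $\cup_m\mathcal{RP}$ when $\#\Sigma\ge2m$.

```
Procedure LEARN_UNION
 1  H := ∅;
 2  while EQ(H) returns a counterexample w do
 3     while some contraction w' of w is new do w := w';
 4     I := ∅;
 5     for i := 1 to |w| do
 6        compute the probes w_0, ..., w_g for (w, I ∪ {i});
 7        if MQ(w_j) = "yes" for all j then
 8           if some w_j is not reduced then w := w_j and goto 3;
 9           I := I ∪ {i};
10     H := H ∪ {w[I]};
11  return H;
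```

**Theorem 8** If $\#\Sigma\ge2m$, then $\cup_m\mathcal{RP}$ is exactly learnable with hypotheses in $\cup_m\mathcal{RP}$, using at most $m+1$ EQs and $O(m^2n^3\#\Sigma)$ MQs. The time is polynomial in $m$, $n$ and $\#\Sigma$, where $n$ is the length of the longest counterexample.

**PROOF.** We show that line 10 of Fig. 2 always adds a member of $H_*-H$. By induction, $H\subseteq H_*$ and every counterexample is new.

The for-loop has the following invariant: some $\pi\in H_*-H$ of length $|w|$ matches $w$ and has variables at all positions of $I$. It holds initially by Lemma 6. When line 9 is reached, all $g+1$ probes are reduced. Since $\#(H_*-H)\le g$, two probes are matched by the same $\pi\in H_*-H$, and $|\pi|=|w|$ by Lemma 6. This pattern has variables wherever the two probes differ. Hence it has variables on $I\cup\{i\}$ and matches $w$.

Take such a $\pi$ at line 10. If $\pi$ had a variable at a position $i\notin I$, then it would have matched all the probes at step $i$, and $i$ would have been added. Thus $\pi=w[I]$.

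Every jump from line 8 is followed by a contraction, so the for-loop is started at most $n$ times for each counterexample. Each of its steps uses $O(mn\#\Sigma)$ MQs. The bounds follow. □

## 4 Hardness Results for Learning Bounded Unions

In both constructions, the target consists of a known set $G$ and a single unknown pattern. The set $G$ accepts the strings with which a learner could inspect the unknown pattern locally. The use of one pattern to accept all long strings comes from [19, Theorem 47].

### 4.1 A lower bound for exact learning

Let $M=111$. The strings $0100$ and $0010$ are the *mixed cells*, and $0000$ and $0110$ are the *pure cells*. Each mixed cell is matched by both $\ast0\ast$ and $\ast1\ast$. Of these two patterns, only $\ast a\ast$ matches the pure cell $0aa0$.

For a $q\times q$ array $C=(C_{ij})$ of strings or patterns, define
$$\langle C\rangle=0R_1\,0R_2\cdots0R_q\,0,\qquad R_i=MC_{i1}MC_{i2}\cdots MC_{iq}M.$$
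The displayed copies of $M$ are the *markers*. If all entries are cells, then $\langle C\rangle$ has length $N=q(7q+4)+1$. An array of cells is *uniform* if each row is entirely mixed or entirely pure.

Let $G$ consist of the following $\#\Sigma+10$ patterns.

- (G1) $\ast^{N+1}$.
- (G2) $\ast a\ast$ for each $a\in\Sigma-\{0,1\}$.
- (G3) $\ast1111\ast$.
- (G4) $\ast M000M\ast$ and $\ast M010M\ast$.
- (G5) The eight patterns $\ast MuMvM\ast$ in which one of $u,v$ is a mixed cell and the other is a pure cell.

For $\alpha\in\{0,1\}^q$, let $\pi_\alpha=\langle C\rangle$ with $C_{ij}=\ast\alpha_j\ast$, and let $H_\alpha=G\cup\{\pi_\alpha\}$.

Let $P$ be the set of the $2^{q^2}$ strings $\langle C\rangle$ whose entries are all mixed cells, and put $K=L(G)\cup P$. Let $D_\alpha$ be the set of strings $\langle C\rangle$ such that $C$ is uniform, has a pure row, and satisfies $C_{ij}=0\alpha_j\alpha_j0$ in every pure row. The sets $D_\alpha$ are nonempty and pairwise disjoint.

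**Lemma 9** The following statements hold.

1. If $C$ is uniform, then $\langle C\rangle\notin L(G)$. This remains true after one letter of one marker is changed to $0$.
2. $L(H_\alpha)$ is the disjoint union of $K$ and $D_\alpha$.

**PROOF.** (1) The string $\langle C\rangle$ is binary and has length $N$. Its only occurrences of $111$ are the markers, and consecutive markers are separated by a cell or by a single $0$. Thus (G1)–(G4) do not match it, and uniformity excludes (G5). Changing a marker letter to $0$ destroys that marker and creates no occurrence of $111$. Any new gap between consecutive markers has length at least $8$, so it takes no part in a match of (G4) or (G5).

(2) The union is disjoint by (1), and $\pi_\alpha$ matches every string of $P\cup D_\alpha$. Conversely, let $y\in L(\pi_\alpha)-L(G)$. Write $y=\langle C\rangle$ with $C_{ij}\in L(\ast\alpha_j\ast)$, so that every entry has length at least $3$.

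By (G2), the entries are binary. By (G3), each begins and ends with $0$. By (G4), none has length $3$. By (G1), $|y|\le N$, so all entries have length exactly $4$ and are cells. By (G5), $C$ is uniform. A pure entry in column $j$ must be $0\alpha_j\alpha_j0$. Hence $y\in P\cup D_\alpha$. □

Although each target has only $\#\Sigma+11$ patterns, their common part $K$ needs exponentially many.

**Lemma 10** If a pattern $\rho$ satisfies $L(\rho)\cap\Sigma^N\subseteq K$, then $\rho$ matches at most $2^{q^2-q}$ strings of $P$.

**PROOF.** Let $y\in P\cap L(\rho)$, and fix a matching. Suppose that a marker letter lies in the image of a variable. Changing it to $0$ gives a string of $L(\rho)\cap\Sigma^N$ that is outside $P$ and, by Lemma 9(1), outside $L(G)$. This is impossible.

Since images are nonempty, every marker is therefore matched by three consecutive constants. Conversely, every occurrence of $111$ in $\rho$ is matched to a marker. So the occurrences of $111$ in $\rho$ correspond, in order, to the markers.

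Let $\rho_{ij}$ be the part of $\rho$ between the two occurrences that enclose entry $(i,j)$. It does not depend on $y$ or on the matching. It matches the $(i,j)$ entry of every string in $P\cap L(\rho)$. Moreover, replacing entries of $y$ with other strings matched by the corresponding $\rho_{ij}$ keeps the string in $L(\rho)$.

*(Claim)* If $\rho_{ij}$ matches both mixed cells, then it matches a pure cell.

If $\rho_{ij}$ has no constant $1$, then the $1$ of $0100$ lies in the image of a variable, and $\rho_{ij}$ matches $0000$. Otherwise $\rho_{ij}=\tau1\tau'$, where each of $\tau,\tau'$ matches both $0$ and $00$. Then $\tau=\tau'=\ast$, and $\rho_{ij}$ matches $0110$. This proves the claim.

Suppose that, for some $i$, all of $\rho_{i1},\dots,\rho_{iq}$ match both mixed cells. By the claim, we can make row $i$ of $y$ pure without leaving $L(\rho)$. The resulting string has length $N$ and lies outside $K$ by Lemma 9(1), a contradiction. Thus every row has an entry for which only one mixed cell is possible, and the bound follows. □

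We now apply the adversary method of Angluin [5].

**Theorem 11** Suppose that an algorithm exactly learns all the targets $H_\alpha$ with MQs and EQs, and that each of its hypotheses has fewer than $2^q$ patterns. Then it can be forced to make at least $2^q-1$ queries, during which every counterexample has length $N$.

**PROOF.** The adversary answers every MQ according to $K$. For EQ$(H)$, it returns a string of length $N$ on which $L(H)$ and $K$ differ. Such a string exists: if $L(H)\cap\Sigma^N\subseteq K$, then $H$ does not cover $P$ by Lemma 10.

Each answer concerns one string $y$. By Lemma 9(2), the answer is correct for $H_\alpha$ unless $y\in D_\alpha$, so it eliminates at most one $\alpha$. After at most $2^q-2$ queries, two targets with different languages are consistent with all the answers. The algorithm therefore cannot have halted. □

Since $N$ and the size of $H_\alpha$ are $O(q^2)$, we obtain a negative answer to the problem of [19].

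**Corollary 12** If $m\ge\#\Sigma+11$, then $\cup_m\mathcal{RP}$ is not polynomial-time exactly learnable with EQs and MQs, even with hypotheses from $\cup\mathcal{RP}$. In particular, this holds for $\cup_{13}\mathcal{RP}$ over $\{0,1\}$.

### 4.2 A lower bound for prediction

We next allow arbitrary hypotheses. We use $k$ known patterns as registers, each holding a number as its progress in a greedy matching. A similar use of positions in strings appears in reductions to common subsequence problems [18]. The registers force a string to repeat one assignment many times, and the unknown pattern evaluates a formula on these copies.

Let $\Gamma=\{0,1,\circ\}$. The symbols $G$ and $N$ are defined anew in this subsection.

**Definition 13** We use two kinds of machines on words over $\Gamma$.

1. A *track* of length $e$ is a sequence $T_0,\dots,T_{e-1}$ of subsets of $\Gamma$. We put $T_p=\emptyset$ for $p\ge e$. Its head starts at position $0$. On a letter $a$, it moves from $p$ to $p+2$ if $a\in T_p$, and to $p+1$ otherwise. The track *accepts* a word if the final position is at least $e$.
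2. A *layer* $\mu$ of width $r\ge2$ assigns a nondecreasing map $\mu^a:[r]\to[r]$ to each $a\in\Gamma$. A *monotone program* of length $N$ is a sequence $\mu_1,\dots,\mu_N$ of such layers. It *accepts* $a_1\cdots a_N$ if applying $\mu_1^{a_1},\dots,\mu_N^{a_N}$ in turn takes state $1$ to state $r$.

**Lemma 14** For every $r\ge2$, there are an injective homomorphism $\varphi:\Gamma^*\to\{0,1\}^*$ and a set $G_0$ of $\#\Sigma+O(1)$ patterns with the following properties. The implied constants depend only on $r$.

1. $L(1\ast1)-L(G_0)=\varphi(\Gamma^+)$.
2. For each track of length $e$, some pattern of length $O(e)$ matches $\varphi(z)$ iff the track accepts $z$.
3. For each monotone program of width $r$ and length $N$, there is a pattern $\pi$ of length $O(N)$ with $L(\pi)\subseteq L(1\ast1)$. For $|z|\le N$, it matches $\varphi(z)$ iff $|z|=N$ and the program accepts $z$.

**PROOF.** We first simulate both machines by subsequence matching over a finite set of *tokens*. The tokens are $\mathsf{start}$, $\mathsf{sep}$, a token $[T]$ for each $T\subseteq\Gamma$, and tokens $A_i^\mu,B_i^\mu$ for each $i\in[r]$ and each layer $\mu$.

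Let $Y$ list all tokens $[T]$, and let $Y_a$ list those with $a\in T$. Let $\mathbf A_i$ and $\mathbf B_i$ list the tokens $A_i^\mu$ and $B_i^\mu$, respectively, over all $\mu$. Define a homomorphism $\psi$ by
$$\psi(a)=\mathsf{start}\;Y_a\,\mathsf{sep}\;Y\,\mathsf{sep}\;V_a\,V,$$
$$V_a=\prod_\mu\prod_{i=r}^{1}\bigl(A_i^\mu\cdots A_r^\mu\,B_1^\mu\cdots B^\mu_{\mu^a(i)-1}\bigr),\qquad V=\prod_{i=r}^{1}\bigl(\mathbf B_i\cdots\mathbf B_r\,\mathbf A_1\cdots\mathbf A_{i-1}\bigr),$$
where $i$ runs downward. A token word $U$ is a subsequence of $\psi(z)$ iff the greedy left-to-right scan of $\psi(z)$ exhausts $U$.

*Tracks.* Take $U=[T_0]\,\mathsf{sep}\cdots[T_{e-1}]\,\mathsf{sep}$. Suppose that the scan is waiting for $[T_p]$ when $\psi(a)$ begins. The part $Y_a\,\mathsf{sep}$ consumes one pair of $U$ if $a\in T_p$, and nothing otherwise. The part $Y\,\mathsf{sep}$ then consumes exactly one pair, if any remains. Hence $U$ is exhausted iff the track accepts.

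*Programs.* Choose any additional layer $\mu_{N+1}$, and take
$$U=\prod_{t=1}^N\bigl(A_1^{\mu_t}\cdots A_r^{\mu_t}B_1^{\mu_t}\cdots B_r^{\mu_t}\bigr)\cdot A_1^{\mu_{N+1}}\cdots A_{r-1}^{\mu_{N+1}}.$$
Suppose that the scan is waiting for $A_i^{\mu_t}$ in the $t$-th factor when $\psi(a)$ begins, and let $j=\mu_t^a(i)$. In $V_a$, only the brackets for $\mu_t$ matter. Those of index above $i$ do not contain the awaited token. Bracket $i$ leaves the scan waiting for $B_j^{\mu_t}$. The later brackets do not contain this token, because $\mu_t^a$ is nondecreasing.

In $V$, the brackets of index above $j$ have no effect. Bracket $j$ leaves the scan waiting for $A_j^{\mu_{t+1}}$, and the later brackets do not contain this token. If $t=N$ and $j=r$, then bracket $j$ exhausts $U$ instead. Thus the scan follows the program. It cannot finish with fewer than $N$ letters, and it finishes with $N$ letters iff the final state is $r$.

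*Binary coding.* Number the tokens by positive integers, and code token $j$ by $111\,0^j\,111$. Let $\varphi(a)$ be the code of $\psi(a)$, padded on the right with $1$s so that the three *blocks* $\varphi(a)$ have a common length $\beta$. The blocks are distinct. For $U=j_1\cdots j_v$, take the pattern
$$1\ast10^{j_1}1\ast10^{j_2}1\ast\cdots\ast10^{j_v}1\ast1.$$
The occurrences of $10^j1$ in $\varphi(z)$ correspond exactly to the tokens $j$ of $\psi(z)$. Each has two spare $1$s on either side. So the pattern matches $\varphi(z)$ iff $U$ is a subsequence of $\psi(z)$. This proves (2) and (3).

Because of the token $\mathsf{start}$, a block occurs in $\varphi(z)$ only at offsets divisible by $\beta$. Consequently, a nonempty binary string is outside $\varphi(\Gamma^+)$ iff one of the following holds:

- it does not begin with a block;
- it contains a block followed by $\beta$ letters that are not a block;
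- it ends with a block followed by between $1$ and $\beta-1$ letters.

These conditions are expressed by $O(1)$ patterns of the forms $u$, $u\ast$, $\ast u$ and $\ast u\ast$. Let $G_0$ consist of these patterns and $\ast a\ast$ for all $a\in\Sigma-\{0,1\}$. Then (1) holds. □

The next lemma is a version of the known connection between constant depth and constant width [10].

**Lemma 15** Let $F$ be a formula of depth at most $d$ and unbounded fan-in. Suppose that its leaves, from left to right, are assigned to strictly increasing positions of a word in $\Gamma^N$, and that each leaf is a function of the letter at its position. Then a monotone program of width $d+2$ and length $N$ computes $F$.

**PROOF.** Insert unary gates so that every leaf has depth $d$. By induction we construct a program with one layer for each leaf. Its first layer ignores the incoming state, and its last layer outputs the lowest state for false and the highest for true. For a leaf, constant maps on two states suffice.

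For an AND gate, concatenate the programs of the children and add a new lowest state that every layer fixes. In the last layer of each child, replace the output "false" with the new state. In the very first layer, treat the new state like all other incoming states. All maps remain nondecreasing, and the required properties hold. An OR gate is handled dually with a new highest state.

Finally, use identity layers at the positions assigned to no leaf. □

Fix $k,\ell,S\ge1$, and put $W=2^\ell$ and $D=(k+1)W$. We identify $x\in\{0,1\}^{k\ell}$ with a tuple $(x_1,\dots,x_k)$ of integers in $\{0,\dots,W-1\}$.

A word is *well formed* if it is a concatenation of the following *slots* of length $D$, in this order:

- $k$ *loading slots*, each in $\{0,1\}^{W-1}\circ^{D-W+1}$;
- $S$ *rounds* of $k\ell$ *test slots*, each in $\{0,1\}\circ^{D-1}$;
- $k$ *unloading slots*, of the same form as the loading slots.

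Its length is $N=D(2k+k\ell S)$. A well-formed word *encodes* $x$ if the $i$-th loading slot has $x_i$ ones, the $i$-th unloading slot has $W-1-x_i$ ones, and the first letters of the test slots spell $x$ in every round.

**Lemma 16** There are $k+2$ tracks of length $O(N)$ such that a word of length at least $N$ is rejected by all of them iff it encodes some $x$.

**PROOF.** Number the positions of a word from $0$, and divide the first $N$ positions of each track into the same slots. All sets $T_p$ not specified below are empty. The *lead* of a track is its head position minus the number of letters read. The lead never decreases. Hence a track of length $N+\theta$ accepts a word of length $N$ iff its lead reaches $\theta$.

The first track has $\theta=1$. For $p<N$, its set $T_p$ consists of the letters that a well-formed word cannot have at position $p$. It accepts all words longer than $N$, and it rejects a word of length $N$ iff the word is well formed.

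We may now assume that the word is well formed. Let $x_i$ and $y_i$ count the ones in its $i$-th loading and unloading slots. The remaining tracks have $\theta\le kW$, and none of their sets contains $\circ$. Every bit of the word occurs at an offset below $W$ in its slot. Therefore, until the lead reaches $\theta$, each bit is read while the head is in that same slot.

The second track has $\theta=k(W-1)+1$ and $T_p=\{0\}$ throughout the loading and unloading slots. Its lead counts the zeros in these slots. So it rejects iff
$$\sum_{i=1}^k(x_i+y_i)\ge k(W-1).\tag{1}$$

For each $i\in[k]$ there is one further track, with $\theta=W$. It has $T_p=\{1\}$ throughout the $i$-th loading and unloading slots. In each test slot for the $j$-th bit of $x_i$, its set at offset $v<W$ contains just the complement of the $j$-th bit of $v$.

After the loading slots, the lead of this track is $x_i$. If all tests for $x_i$ are correct, the lead stays unchanged until unloading, and the track rejects iff $x_i+y_i\le W-1$. Otherwise the first incorrect test raises the lead, and the track rejects only if $x_i+y_i\le W-2$.

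Together with (1), this shows that all tracks reject iff every test is correct and $x_i+y_i=W-1$ for every $i$. □

The three lemmas give a prediction-preserving reduction with membership queries, in the manner of [6].

**Lemma 17** For every $d$ there is a constant $c_d$ with the following property. Given $k,\ell,S$, there is a map $f:\{0,1\}^{k\ell}\to\Sigma^+$, and every formula $F$ on $k\ell$ variables, of depth at most $d$ and size at most $S$, has a set $H_F$ of at most $k+\#\Sigma+c_d$ patterns such that:

1. $f(x)\in L(H_F)$ iff $F(x)=1$.
2. From a string $y$, without knowing $F$, we can compute either the answer to MQ$(y)$ for $H_F$, or an $x$ such that this answer is $F(x)$.
3. The patterns and the strings $f(x)$ have length $O(k^2\ell S2^\ell)$. The computations of $f$ and of (2) take time polynomial in this bound and $|y|$.

**PROOF.** Apply Lemma 14 with $r=d+2$. Let $G$ consist of $G_0$ and the patterns for the tracks of Lemma 16. This set does not depend on $F$.

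Let the $t$-th leaf of $F$ read its variable from round $t$. A constant leaf is assigned to any position of that round. Lemmas 15 and 14(3) give a pattern $\pi_F$. Put $H_F=G\cup\{\pi_F\}$. Let $f(x)=\varphi(z)$, where $z$ is the encoding of $x$ in which the ones of each slot precede its zeros. Then (1) and the length bounds hold.

For (2), answer "yes" if $y\in L(G)$. Otherwise only $\pi_F$ can match $y$, so answer "no" if $y\notin L(1\ast1)$. In the remaining case, $y=\varphi(z)$ by Lemma 14(1), and all tracks reject $z$. If $|z|<N$, answer "no" by Lemma 14(3). Otherwise $z$ encodes some $x$ by Lemma 16, and the answer is $F(x)$. Each of these steps takes polynomial time. □

It remains to choose hard formulas. We scale a cryptographic function down to constant depth, following Kharitonov [13].

**Theorem 18** Under Assumption 4, there is a constant $c$ such that, for every $\Sigma$ and every $m>\#\Sigma+c$, no pwm-algorithm predicts $\cup_m\mathcal{RP}$ in time $O(s^{m-\#\Sigma-c})$.

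**PROOF.** Put $d=2(\lceil4\gamma/\delta\rceil+1)$, $c=c_d+1$ and $k=m-\#\Sigma-c_d$. Suppose that a pwm-algorithm $\mathbf A$ predicts the class in time $O(s^{k-1})$.

For large $\ell$, let $\kappa=\lceil\ell^{2/\delta}\rceil$, so that $\kappa\ge k\ell$. Draw a formula from the distribution of Assumption 4, and set all but its first $k\ell$ variables to $0$. Cut it into slices of depth $\lfloor\frac12\log\ell\rfloor$. For large $\ell$ there are at most $d/2$ slices.

Each piece of a slice is a monotone function of at most $\sqrt\ell$ inputs, so it has a monotone DNF of size at most $\sqrt\ell\,2^{\sqrt\ell}$. Substituting these DNFs gives an equivalent formula $F$ of depth at most $d$ and size at most $S=2^{O(\sqrt\ell)}$.

By Lemma 17, $H_F$ has at most $m$ patterns, and we may take $s=2^{\ell+O(\sqrt\ell)}$. The time bound of $\mathbf A$ is then $t=O(s^{k-1})=o(2^{k\ell})$.

Given an oracle, restricted in the same way to a function $R$ on $\{0,1\}^{k\ell}$, simulate $\mathbf A$ for at most $t$ steps. Supply examples $(f(x),R(x))$ for uniform $x$, and answer MQs by Lemma 17(2) with $R$ in place of $F$. Present $f(x^*)$ as the test string, for an independent uniform $x^*$. Accept iff the prediction equals $R(x^*)$.

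If $R=F$, the simulation is exact, and we accept with probability at least $3/4$. If $R$ is uniformly random, the prediction depends on at most $t$ values of $R$, at points chosen independently of $x^*$. We then accept with probability at most $1/2+t2^{-k\ell}=1/2+o(1)$.

After its random bits are fixed suitably, the simulation is an oracle circuit with advantage greater than $1/10$. Its size is $2^{O(\ell)}$, which is below $2^{\ell^2}\le2^{\kappa^\delta}$ for large $\ell$. This contradicts Assumption 4. □

Applying Theorem 18 with a sufficiently large fixed $m$ gives the following.

**Corollary 19** Fix $\Sigma$ and suppose that Assumption 4 holds. Then $\cup_m\mathcal{RP}$ is not predictable with membership queries in time $h(m)\,s^{o(m)}$ for any function $h$. Moreover, for every nondecreasing unbounded function $m(s)$, unions of $m(s)$ patterns of length at most $s$ are not polynomial-time predictable with membership queries.

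## 5 Conclusion

We compared unions of $m$ regular patterns with DNF formulas of $m$ terms. For $m\le\#\Sigma/2$, the patterns can be recovered one at a time in polynomial time. For $m\ge\#\Sigma+11$, no polynomial-time exact learner can use unions of regular patterns as hypotheses. Automata still work for each fixed $m$, but under Assumption 4 the exponent of every prediction algorithm grows linearly with $m$.

The exact learnability for $\#\Sigma/2<m<\#\Sigma+11$ is not decided here; for the binary alphabet this is the range $2\le m\le12$. It also remains open whether prediction is possible in time $s^{m+O(1)}$, and whether Theorem 18 follows from the polynomial hardness of factoring alone.
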